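# A Cube-Root Law for Learning the Graph in Semi-supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The harmonic algorithm for semi-supervised learning runs on a graph with Gaussian edge weights, and its loss is a piecewise constant function of the bandwidth. Existing methods for learning the bandwidth find one piece at a time. The fastest needs convex soft labels and a well-conditioned Laplacian, and the known bounds on the number of pieces are exponential.

We determine, up to logarithmic factors, how the harmonic solution can depend on the bandwidth. On every graph with $n$ nodes and $m$ edges, the soft labels at $\tilde O(n^{1/3})$ bandwidths, fixed in advance, determine the soft labels to high precision over any range of polynomial ratio. After a tiny random perturbation of the rounding threshold, the loss has $\tilde O(n^{4/3})$ pieces in expectation. We compute the whole path of predictions in time $\tilde O(mn^{1/3})$, with no assumption on convexity or conditioning. The exponents $1/3$ and $4/3$ are attained on 4-nearest-neighbor graphs, so this time is near-optimal for sparse graphs. The exponent comes from a sharp, dimension-free inequality for voltages in electrical networks.

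## 1 Introduction

Graph-based methods learn from few labels by spreading them along edges that join similar examples. In the harmonic algorithm of Zhu et al. (2003), each unlabeled node receives the weighted average of the values of its neighbors. The usual weights are $e^{-d(u,v)^2/\sigma^2}$, and the accuracy depends strongly on the bandwidth $\sigma$. Balcan and Sharma (2021) proposed to learn $\sigma$ from problem instances, using the fact that the loss on each instance is piecewise constant in $\sigma$.

The obstacle is the cost of finding the pieces. Sharma and Jones (2023) reduced the time for one piece from $\tilde O(n^4)$ to $\tilde O(mn\sqrt\kappa)$, where $\kappa$ is the condition number of a grounded Laplacian. Their analysis assumes that the soft labels are convex in $\sigma$, and they ask for weaker assumptions. Their experiments exclude small bandwidths, where $\kappa$ becomes very large. The cost of a complete search also depends on the number of pieces, for which the general bound is $2^{O(n\log n)}$ (see Wang et al., 2026).

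Behind these issues lies one question: how fast, and how often, can harmonic labels change as the bandwidth varies? We show that the answer is about $n^{1/3}$ per doubling of $\sigma$, whatever the graph and the distances. For nearest-neighbor graphs, this lets us compute the entire loss curve in time $\tilde O(n^{4/3})$. The previous bound for a single piece was $\tilde O(n^2\sqrt\kappa)$.

### 1.1 Main Contributions

In this summary, $\sigma_{\max}/\sigma_{\min}$ is at most polynomial in $n$.

- (Section 3) For every weighted graph, every soft label $f_u$ satisfies
$$\sum_e\left|\frac{\partial f_u}{\partial\ln w_e}\right|^{3/2}\le f_u(1-f_u).$$
The exponent and the constant are both optimal. We extend the argument to a maximum principle for complex weights, which is our main technical result.
- (Section 4) Every soft label is a bounded holomorphic function of $\ln\sigma$ on a strip of width $\tilde\Omega(n^{-1/3})$. Consequently the exact loss has $\tilde O(n^{4/3})$ pieces in expectation under a perturbed threshold, and the size of the perturbation enters only through its logarithm. We prove matching lower bounds, and show that grid search needs $\Omega(n^{1/3})$ points.
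- (Section 5) We list the label changes of all nodes in time $\tilde O(mn^{1/3})$, with polylogarithmic dependence on the tolerance. This gives an efficient online learner with regret $O(\sqrt{T\log(n\phi T)})$ on arbitrary sequences of instances, when the threshold has density at most $\phi$.

### 1.2 Related Work

**Data-driven algorithm design.** The framework is due to Gupta and Roughgarden (2017), and its online theory to Balcan et al. (2018). The closest results to ours are those of Balcan and Sharma (2021) and Sharma and Jones (2023, Theorem 5.3), described above. Wang et al. (2026) tune the bandwidth of the harmonic classifier under random misclassification costs, which act as a random threshold. Their regret bound is of order $n^2\sqrt T$ times the inverse of the smallest edge weight. Du et al. (2025) tune other hyperparameters on a given graph. Sharma (2026) treats minimum cuts under randomly perturbed distances.

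**Perturbation of random walks.** Soft labels are hitting probabilities. Entrywise perturbation bounds that hold for all Markov chains lose a factor linear in $n$ (O'Cinneide, 1993; see also Solan and Vieille, 2003). Schild et al. (2018) bound a different sum of products of electrical currents. The exponent $1/3$ also marks a threshold in the coin problem for branching programs (Braverman et al., 2021). Our hard instances embed the standard counting program for that problem in a graph.

**Analytic and algorithmic tools.** Polynomial approximation through holomorphic extension is standard for parametric elliptic equations (Cohen et al., 2011), where the domain of holomorphy depends on ellipticity bounds. Here no such bounds are available. Integration over level sets of the Green function is classical, and our pairwise potential is in the spirit of the interaction functional of Glimm (1965). Lemma A.1 uses the conjugation method of Coifman et al. (1976). Laplacian systems are solved with the algorithm of Spielman and Teng (2014). Processing edge weights scale by scale is a familiar device (see, e.g., Schild, 2018).

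## 2 Notation and Formal Setup

An instance consists of a simple graph $G=(V,E)$ with $n\ge2$ nodes and $m$ edges, a length $d_e\ge0$ for each edge, and a partition of $V$ into labeled nodes $L$ and unlabeled nodes $U$. Labels lie in $[0,1]$, and every component contains a labeled node. The graph is otherwise arbitrary. It may be complete, or it may be the *mutual $K$-nearest-neighbor graph*, which joins two points when each is among the $K$ nearest to the other.

A function $h:V\to\mathbb C$ is *harmonic* for real or complex weights $w$ if
$$\sum_{v':\,vv'\in E}w_{vv'}(h_{v'}-h_v)=0\qquad\text{for all }v\in U.$$
For positive weights, the *soft labels* $f$ are the unique harmonic function that agrees with the labels on $L$. We write $f(\sigma)$ when $w_e=e^{-d_e^2/\sigma^2}$. Given a threshold $\alpha\in[0,1]$, usually $1/2$, the prediction at $u$ is $\mathbb I[f_u(\sigma)>\alpha]$. The *dual loss* $l(\sigma)$ is the fraction of $U$ on which the prediction differs from a target labeling $\tau:U\to\{0,1\}$.

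*Problem statement*: compute the predictions, and hence $l(\sigma)$, for all $\sigma\in[\sigma_{\min},\sigma_{\max}]$, in the following sense.

**Definition 1.** An *$\epsilon$-accurate label path* assigns to each $u\in U$ a $\{0,1\}$-valued step function of $\sigma$, given by the list of its jumps, that equals $\mathbb I[f_u(\sigma)>\alpha]$ whenever $|f_u(\sigma)-\alpha|>\epsilon$. Its *size* is the total number of jumps.

**Definition 2.** A random threshold $\alpha\in[0,1]$ is *$\phi$-smooth* if it has density at most $\phi$.

For example, a uniform threshold in $\frac12\pm n^{-10}$ is $n^{10}$-smooth. We put $\Lambda=1+\ln(\sigma_{\max}/\sigma_{\min})$. The notation $\tilde O$ hides factors polylogarithmic in $n$, $1/\epsilon$, $\phi$, $\Lambda$ and the number of rounds $T$. Running times count arithmetic operations, including exponentials and logarithms, with the graph given.

We use standard facts about electrical networks (Lyons and Peres, 2016, Chapter 2). For positive weights and $u\in U$, the *Green function* $g$ vanishes on $L$ and satisfies
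$$\sum_{v'}w_{vv'}(g_v-g_{v'})=\mathbb I[v=u]\qquad(v\in U).$$
We have $0\le g\le g_u$, and $g_u$ is at most the resistance $\sum_e 1/w_e$ of any path from $u$ to $L$.

## 3 Sensitivity of Harmonic Labels

The results of this section hold for arbitrary positive weights. Fix $u\in U$ and its Green function $g$. Name the endpoints of each edge so that $g_{e^+}\ge g_{e^-}$. For $h:V\to\mathbb C$, put
$$J_e=w_e(g_{e^+}-g_{e^-})\ge0,\qquad \Delta_eh=h_{e^-}-h_{e^+}.$$
Thus $J$ is the unit current from $u$ to $L$. By summation by parts, $\sum_eJ_e\Delta_eh$ equals $0$ if $h$ is harmonic for $w$, and equals $-h_u$ if $h$ vanishes on $L$. Let $\bar h$ be the $w$-harmonic function that agrees with $h$ on $L$. Then
$$\sum_eJ_e\Delta_eh=\bar h_u-h_u,\qquad\qquad \frac{\partial f_u}{\partial\ln w_e}=J_e\Delta_ef. \tag{1}$$
The second identity follows by differentiating $\sum_e w_e\,\Delta_eg\,\Delta_ef=0$ with $g$ held fixed.

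We study these sums by sweeping through the level sets of $g$. A *level* is a number $s\in(0,g_u)$ that is not a value of $g$, and integrals in $s$ run over $(0,g_u)$. Let
$$C_s=\{e: g_{e^-}<s<g_{e^+}\}.$$
Summing the equation for $g$ over $\{g>s\}$ gives $\sum_{e\in C_s}J_e=1$. In particular, $J_e\le1$ for every edge.

Let $\lambda_e(s)$ be the fraction of $e$ above level $s$. It is $0$ for $s>g_{e^+}$, is $1$ for $s<g_{e^-}$, and is linear in between. Then
$$\int_{e\in C_s}w_e\,ds=J_e,\qquad\int_{e\in C_s}w_e\lambda_e(s)\,ds=\frac{J_e}{2}. \tag{2}$$

Fix $h$, abbreviate $\Delta_e=\Delta_eh$, and set $x_e(s)=h_{e^+}+\lambda_e(s)\Delta_e$. Let $\mu_s$ be the probability measure with mass $J_e$ at $x_e(s)$ for each $e\in C_s$. It is the distribution of $h$ at the place where the current crosses level $s$. Identify $\mathbb C$ with $\mathbb R^2$, with inner product $\langle\cdot,\cdot\rangle$. For a smooth even function $\Psi:\mathbb C\to\mathbb R$, define
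$$\Phi_s(x)=\int\Psi(x-x')\,d\mu_s(x'),\qquad\Gamma(s)=\frac12\int\Phi_s\,d\mu_s.$$

**Lemma 3.1.** *(a) The measures $\mu_s$ extend weakly continuously to $s\in[0,g_u]$. The measure $\mu_{g_u}$ is the point mass at $h_u$, and $\mu_0$ is supported on $h(L)$ with mean $\bar h_u$. At every level,*
$$-\Gamma'(s)=\sum_{e\in C_s}\langle\nabla\Phi_s(x_e(s)),\,w_e\Delta_e\rangle. \tag{3}$$
*(b) If $h$ is harmonic for complex weights $\tilde w$, then for every level $s$ and every $\psi:\mathbb C\to\mathbb C$,*
$$\sum_{e\in C_s}\langle\psi(x_e(s)),\,\tilde w_e\Delta_e\rangle=\sum_{e\in E}\langle\psi(x_e(s))-\psi(h_{e^+}),\,\tilde w_e\Delta_e\rangle. \tag{4}$$

*Proof.* (a) Current is conserved at each $v\in U\setminus\{u\}$. So when $s$ passes $g_v$, the mass arriving at $h_v$ along the edges of $v$ equals the mass leaving. If $g_v\in\{0,g_u\}$, no current passes through $v$ at all. This gives continuity and the supports at the two ends.

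For $e\in C_s$ we have $J_ex_e'(s)=-w_e\Delta_e$. Since $\Psi$ is even, this gives (3). It also shows that the mean of $\mu_0$ is $h_u+\sum_eJ_e\Delta_e=\bar h_u$.

(b) Every node with $g_v>s$ is unlabeled. Pair the harmonic equation at each such node with $\psi(h_v)$ and sum:
$$\sum_{e:\,g_{e^+}>s}\langle\psi(h_{e^+}),\tilde w_e\Delta_e\rangle=\sum_{e:\,g_{e^-}>s}\langle\psi(h_{e^-}),\tilde w_e\Delta_e\rangle.$$
This rearranges to (4), because $x_e(s)=h_{e^-}$ when $g_{e^-}>s$ and $x_e(s)=h_{e^+}$ when $g_{e^+}<s$. ∎

**Theorem 3.2.** *For every graph, all positive weights and every $u\in U$,*
$$\sum_{e\in E}\left|\frac{\partial f_u}{\partial\ln w_e}\right|^{3/2}\le f_u(1-f_u).$$
*Consequently, $|f_u(w)-f_u(w')|\le\frac12\|\ln w-\ln w'\|_3$ for all positive weights $w,w'$.*

*Proof.* Take $h=f$, and let $Y,Y'$ be independent with law $\mu_0$. They lie in $[0,1]$ and have mean $f_u$. Let $\Psi$ be convex with $\Psi(0)=0$; only its values on $\mathbb R$ matter here. Combining (3) with (4), for $\tilde w=w$ and $\psi=\nabla\Phi_s$, gives
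$$\frac12\mathbb E\,\Psi(Y-Y')=\int\sum_{e\in E}\sum_{e'\in C_s}w_eJ_{e'}\Delta_e\Big[\Psi'\big(x_e(s)-x_{e'}(s)\big)-\Psi'\big(f_{e^+}-x_{e'}(s)\big)\Big]ds.$$
Every term is nonnegative, since $\Psi'$ is increasing and $x_e(s)-f_{e^+}=\lambda_e(s)\Delta_e$.

First take $\Psi(x)=|x|^2/2$ and keep the terms with $e\in C_s$. By (2),
$$\sum_eJ_e\Delta_e^2\le\operatorname{Var}Y\le f_u(1-f_u). \tag{5}$$

Next take $\Psi(x)=\sqrt{\delta^2+|x|^2}-\delta\le|x|$ and keep only the terms with $e'=e$. Such a term equals $w_eJ_e\Delta_e\Psi'(\lambda_e(s)\Delta_e)$, which increases to $w_eJ_e|\Delta_e|$ as $\delta\downarrow0$. By (2) and monotone convergence,
$$\sum_eJ_e^2|\Delta_e|\le\tfrac12\mathbb E|Y-Y'|\le f_u(1-f_u). \tag{6}$$
The last step uses $|y-y'|\le y(1-y')+y'(1-y)$ on $[0,1]^2$.

By Cauchy–Schwarz, (5) and (6) give $\sum_e(J_e|\Delta_e|)^{3/2}\le f_u(1-f_u)$. By (1), this is the first claim. The second follows from Hölder's inequality along the segment from $\ln w$ to $\ln w'$, since $4^{-2/3}<1/2$. ∎

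Equality holds for a single node joined by equal weights to a label $0$ and a label $1$. No exponent below $3/2$ admits a bound independent of the graph (Remark 3). The theorem says that changing every weight by a factor $1\pm\eta$ moves a soft label by $O(\eta m^{1/3})$. The classical energy estimate (5) alone would give $O(\eta m^{1/2})$.

A change of bandwidth is a more violent perturbation. It raises all weights to a common power, so their logarithms move by unbounded amounts. We also need to control all derivatives, and to do so in terms of $n$ rather than $m$. The next theorem provides this. Here $\mathrm i=\sqrt{-1}$.

**Theorem 3.3.** *There is an absolute constant $c_0>0$ such that the following holds for every graph and all positive weights $w$. If $\theta\in\mathbb R$ satisfies $|\theta|\le c_0\,n^{-1/3}(\ln n)^{-4/3}$, and $h$ is harmonic for the weights $w_e^{1+\mathrm i\theta}$, then*
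$$\max_{V}|h|\le2\max_L|h|.$$

*Proof Sketch.* Normalize so that $\max|h|=1$. At level $s$ we may multiply all weights by $s^{\mathrm i\theta}$, which gives edge $e$ the phase $\theta\ln(w_es)$. Only edges with $w_es$ between $1/\mathrm{poly}(n)$ and $\mathrm{poly}(n)$ contribute appreciably, so the phases that matter are $O(|\theta|\ln n)$. We then repeat the sweep with a kernel that combines the two used above, smoothed at scale $\delta=(n\ln n)^{-1/3}$. Its Hessian has condition number $O(1/\delta)$, so it tolerates phases that are a small multiple of $\delta$. The sweep yields $\sum_eJ_e|\Delta_e|=O(1/\delta)$, and from this $|h_u-\bar h_u|\le1/2$. The full proof is in Appendix A. ∎

## 4 Complexity of Gaussian Graph Families

We now regard the soft labels as functions of $\rho=\ln\sigma$. We may assume $c_0\le1/2$. Put
$$r_n=\tfrac14c_0\,n^{-1/3}(\ln n)^{-4/3}.$$

**Theorem 4.1.** *For every instance and every $u\in U$, the function $\rho\mapsto f_u(e^\rho)$ extends holomorphically to the strip $|\operatorname{Im}\rho|\le r_n$, where its modulus is at most $2$. In particular, for all $\sigma>0$,*
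$$\left|\frac{df_u}{d\ln\sigma}\right|\le\frac2{r_n}=O\big(n^{1/3}\log^{4/3}n\big).$$

*Proof.* In the strip, $e^{-2\rho}=t(1+\mathrm i\theta)$ with $t>0$ and $|\theta|\le\tan(2r_n)\le4r_n$. The weights are therefore $w_e^{1+\mathrm i\theta}$ with $w_e=e^{-td_e^2}$. Theorem 3.3, applied with zero boundary values, shows that the linear system is nonsingular. Its solution is holomorphic in $\rho$ by Cramer's rule, and Theorem 3.3 bounds it by $2$. Cauchy's estimate bounds the derivative. ∎

Cover $[\ln\sigma_{\min},\ln\sigma_{\max}]$ by consecutive intervals of length $r_n/2$, called *cells*. Their centers $\rho_1,\dots,\rho_M$ do not depend on the data, and
$$M=O\big(\Lambda n^{1/3}\log^{4/3}n\big).$$

**Theorem 4.2.** *For every instance and every threshold $\alpha$, the number of pairs $(u,\sigma)\in U\times[\sigma_{\min},\sigma_{\max}]$ with $f_u(\sigma)=\alpha$ is at most*
$$\sum_{u\in U}\sum_{j=1}^M\log_4\frac3{|f_u(e^{\rho_j})-\alpha|}.$$
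*This also bounds the number of discontinuities of $l$. If $\alpha$ is $\phi$-smooth, the expectation of the bound is $O\big(\Lambda n^{4/3}\log^{4/3}n\,\log(2\phi)\big)$.*

*Proof.* On the disc of radius $r_n$ about $\rho_j$ we have $|f_u-\alpha|\le3$. The $j$th cell lies in the concentric disc of radius $r_n/4$, so Jensen's formula bounds the number of zeros in the cell by the stated term. The loss is locally constant wherever no soft label equals $\alpha$. Finally, for any $a\in[0,1]$,
$$\mathbb E\ln\frac1{|a-\alpha|}\le\int_0^\infty\min\{1,2\phi e^{-t}\}\,dt=1+\ln(2\phi).\qquad∎$$

These bounds hold for complete graphs. Up to logarithms, they are already attained at degree four.

**Theorem 4.3.** *Let $n$ be large and let the bandwidth range be $[1,2]$. The instances below are mutual 4-nearest-neighbor graphs of $n$ binary vectors under the Euclidean metric.*

*(a) There is an instance in which at least $n/10$ soft labels each alternate $\Omega(n^{1/3})$ times between values below $0.2$ and values above $0.8$. Hence for $\alpha=1/2$, every $\frac14$-accurate label path has size $\Omega(n^{4/3})$. Moreover, for every distribution of $\alpha$ on $[\frac14,\frac34]$, there is a target labeling for which $l$ has $\Omega(n^{4/3})$ discontinuities in expectation.*

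*(b) There is a constant $c>0$ such that, for every set of at most $cn^{1/3}$ bandwidths in the range, some instance has loss at least $0.9$ at all of them and loss at most $0.1$ at another bandwidth in the range. This holds for all $\alpha\in[\frac14,\frac34]$.*

*Proof Sketch.* If the weights grow quickly from each layer of a graph to the next, the random walk almost always moves forward. It then simulates a branching program that reads coin tosses, with a bias set by $\sigma$. Counting about $q^2$ tosses modulo $q$ takes about $q^3$ states, and the outcome oscillates $\Omega(q)$ times as the bias varies. A long path attached to the start state passes these oscillations to $\Omega(n)$ nodes. See Appendix B. ∎

Part (a) also shows that soft labels on sparse graphs can be very far from convex.

## 5 Scalability over the Whole Bandwidth Range

Theorem 4.1 reduces the computation of the path to a few evaluations per cell. Each evaluation can be made in nearly linear time, however widely the weights vary.

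**Lemma 5.1.** *For any positive weights, all soft labels can be computed to additive error $\epsilon$ in expected time $m\log^{O(1)}(n/\epsilon)$.*

The proof is in Appendix C.

> **Algorithm 1** LabelPath$(G,d,\text{labels},\alpha,\epsilon,\sigma_{\min},\sigma_{\max})$
>
> 1. Set $k=\lceil\log_2(1/\epsilon)\rceil+10$.
> 2. For each of the $M$ cells:
>    - Compute all soft labels to error $4^{-k}$ at the $k+1$ Chebyshev points of the cell, using Lemma 5.1.
>    - For each $u\in U$, interpolate the computed values of $f_u-\alpha$ by a polynomial $p_u$ in $\rho$ of degree at most $k$.
>    - Locate the real roots of $p_u$ in the cell, and record the step function $\mathbb I[p_u>0]$.
> 3. Return the step functions. Given $\tau$, sort their jumps and scan them to obtain their loss $\tilde l$.

Our main algorithmic result is the following.

**Theorem 5.2.** *For every instance, every threshold and every $\epsilon\in(0,\frac12)$, Algorithm 1 returns an $\epsilon$-accurate label path of size $\tilde O(\Lambda n^{4/3})$. It evaluates the soft labels at $O\big(\Lambda n^{1/3}\log^{4/3}n\,\log\frac1\epsilon\big)$ bandwidths that do not depend on the data, and it runs in expected time $\tilde O(\Lambda mn^{1/3})$.*

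*Proof.* Rescale a cell to $[-1,1]$. By Theorem 4.1, $f_u$ is bounded by $2$ on the disc of radius $4$. Its Taylor polynomial of degree $k$ therefore has error at most $2\sum_{j>k}4^{-j}\le4^{-k}$ on the cell.

Chebyshev interpolation has Lebesgue constant at most $1+\frac2\pi\ln(k+1)$ (Trefethen, 2013, Chapter 15). Hence, on the cell,
$$|p_u-(f_u-\alpha)|\le\big(3+2\ln(k+1)\big)4^{-k}\le\epsilon/4.$$
Round the coefficients of $p_u$ to $O(k)$ bits, keeping the error at most $\epsilon/2$. If $p_u$ is now zero, any prediction is allowed on this cell.

Otherwise, locate the real roots of $p_u$ to within $\epsilon/(4k^2)$ and find its signs between them. This takes $k^{O(1)}$ operations (Basu et al., 2006, Chapter 10). Since $|p_u|\le2$, Markov's inequality for polynomials gives $|p_u'|\le2k^2$ on the cell. So the recorded function equals $\mathbb I[p_u>0]$ wherever $|p_u|>\epsilon/2$. It is therefore correct wherever $|f_u-\alpha|>\epsilon$.

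There are $M(k+1)$ evaluations and at most $|U|M(k+1)$ jumps. The time bound follows from Lemma 5.1 and $|U|\le m$. ∎

For $K$-nearest-neighbor graphs with constant $K$ and $\Lambda=O(\log n)$, the time is $\tilde O(n^{4/3})$. By Theorem 4.3(a), writing down a label path can take $\Omega(n^{4/3})$ steps.

**Remark 1.** If $\alpha$ is $\phi$-smooth, then $\tilde l(\sigma)=l(\sigma)$ with probability at least $1-2n\phi\epsilon$ for each $\sigma$. So $\tilde l$ is exact outside a set whose expected length is at most a $2n\phi\epsilon$ fraction of the range. In the terminology of Sharma and Jones (2023), this is approximate feedback with $\gamma=0$ and system size one.

**Remark 2.** If the $d_e^2$ are integers bounded by $R$, a range with $\Lambda=O(\log(nR/\epsilon))$ accounts for all $\sigma>0$. Indeed, by the matrix-tree theorem, $f_u$ is an average of labels over at most $n^n$ forests $F$, with weights $\exp(-\sum_{e\in F}d_e^2/\sigma^2)$. It is thus within $O(\epsilon)$ of its limit once $\sigma^2\ge nR/\epsilon$ or $\sigma^{-2}\ge n\ln n+\ln(1/\epsilon)$.

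We now turn to online learning. In round $t$ the learner picks $\sigma_t$, suffers $l_t(\sigma_t)$, and then sees the instance, its threshold and its target labeling.

**Theorem 5.3.** *Fix any sequence of $T$ instances with at most $n$ nodes and $m$ edges each, and let their thresholds be independent and $\phi$-smooth. There is a learner that uses expected time $\tilde O(\Lambda mn^{1/3})$ per round and satisfies*
$$\mathbb E\Big[\sum_{t=1}^Tl_t(\sigma_t)-\min_{\sigma\in[\sigma_{\min},\sigma_{\max}]}\sum_{t=1}^Tl_t(\sigma)\Big]=O\Big(\sqrt{T\log(n\phi\Lambda T)}\Big).$$

*Proof.* Take a grid in $\rho$ with spacing at most $r_n/(2n\phi T)$ and $N=(n\phi\Lambda T)^{O(1)}$ points. By Theorem 4.1, each soft label varies by at most $1/(n\phi T)$ between neighboring grid points. So $l_t$ is nonconstant on a given gap with probability at most $1/T$, independently over $t$.

Let $Z_j$ count the rounds in which this happens for gap $j$. Then $\mathbb Ee^{Z_j}\le e^2$, so $\mathbb E\max_jZ_j\le\ln N+2$. This bounds the expected cost of restricting attention to the grid.

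In each round, run Algorithm 1 with $\epsilon=1/(nN\phi T^2)$. By Remark 1, with probability at least $1-2/T$ all computed losses are exact at all grid points. Exponential weights on the computed losses has expected regret $O(\sqrt{T\ln N})$ (Cesa-Bianchi and Lugosi, 2006). The total is $O(\sqrt{T\ln N}+\ln N)$, which gives the claim because regret never exceeds $T$.

Store the weights in a lazily built interval tree, as in Cohen-Addad and Kanade (2017). Sampling, and the update for each piece of $\tilde l_t$, then take $O(\log N)$ time. ∎

## 6 Conclusion

In the worst case, harmonic labels vary on a scale of about $n^{-1/3}$ in the logarithm of the bandwidth, regardless of conditioning. This determines, up to logarithms, the number of pieces of the loss under a smooth threshold and the time needed to list all label changes on a sparse graph.

Our results are theoretical, and the hard instances use weights spread over many orders of magnitude. Typical data may be much simpler. We do not obtain a polynomial bound on the number of exact crossings of the fixed threshold $1/2$ when margins are allowed to be arbitrarily small. It also remains to remove the logarithmic factors, and to treat several bandwidths at once.

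## A Proof of Theorem 3.3

Let $h$ be harmonic for $w^{1+\mathrm i\theta}$ with $\max_V|h|\le1$, and let $u\in U$. We use the notation of Section 3, where $g$ and $J$ are defined by the positive weights $w$. We will prove that
$$|h_u-\bar h_u|\le\tfrac12. \tag{7}$$
This implies the theorem. Indeed, suppose that $h\ne0$ attains its maximum modulus at $u\in U$, and normalize so that $|h_u|=1$. Then $\max_L|h|\ge|\bar h_u|\ge1/2$.

### A.1 Heavy Edges

Put $X_e=w_eg_{e^+}$, and call $e$ *heavy* if $X_e>2n$. What matters in the next lemma is that the exponent exceeds $1/2$.

**Lemma A.1.** *If $|\theta|\le n^{-1/3}/48$, then every heavy edge satisfies $|\Delta_e|\le16n^4X_e^{-13/24}$.*

*Proof.* Let $H$ be a connected component of the subgraph formed by the heavy edges, and let $\gamma$ be the maximum of $g$ on $H$. Across an edge of $H$, the function $g$ changes by $J_e/w_e\le\gamma/(2n)$. So $g\ge\gamma/2>0$ on $H$, and $H$ contains no labeled node.

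The function $h$ is also harmonic for the weights $(\gamma w_e)^{1+\mathrm i\theta}$. Edges of $H$ have $\gamma w_e\ge X_e\ge1$. Every other edge meeting $H$ has $\gamma w_e\le2X_e\le4n$.

Let $B$ be the signed incidence matrix of $H$, so that $(Bh)_e=\Delta_e$, and let $W=\operatorname{diag}(\gamma w_e)_{e\in H}$. The harmonic equations at the nodes of $H$ read
$$B^\top W^{1+\mathrm i\theta}Bh=b,$$
where $b$ collects the terms of the other edges. Since $|\Delta_e|\le2$, we have $\|b\|_1\le2m\cdot8n\le8n^3$. The entries of $b$ sum to zero. Routing $b$ along a spanning tree of $H$ gives a vector $y$ with $B^\top y=b$ and $\|y\|_2\le8n^{7/2}$.

Let $\Pi$ be the orthogonal projection onto the range of $W^{1/2}B$, and define the entire matrix function
$$P(z)=W^z\,\Pi\,W^{-z}.$$
Its operator norm depends only on $\operatorname{Re}z$, and $\|P(0)\|\le1$. The entries of $P(1/2)=WB(B^\top WB)^+B^\top$ are edge currents of unit electrical flows. They lie in $[-1,1]$, so $\|P(1/2)\|\le n^2$. By the three-lines theorem,
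$$\|P(z)\|\le n^{4\operatorname{Re}z}\qquad(0\le\operatorname{Re}z\le\tfrac12).$$
Let $\xi=1/24$. Cauchy's estimate on discs of radius $\xi$ gives $\|P'(z)\|\le24n^{1/3}$ on the line $\operatorname{Re}z=\xi$. Hence $\|P(\xi-\mathrm i\theta)-P(\xi)\|\le1/2$.

Let $v=W^{1/2+\xi}Bh$, so that $P(\xi)v=v$. From $B^\top(W^{1+\mathrm i\theta}Bh-y)=0$ we get $\Pi W^{1/2+\mathrm i\theta}Bh=\Pi W^{-1/2}y$. Multiplying by $W^{\xi-\mathrm i\theta}$ gives
$$P(\xi-\mathrm i\theta)\,v=P(\xi-\mathrm i\theta)\,W^{\xi-\mathrm i\theta-1/2}y.$$
The left side has norm at least $\|v\|_2/2$. The right side has norm at most $n^{1/6}\|y\|_2$, because the diagonal entries of $W$ are at least $1$. So $\|v\|_2\le16n^4$. Finally, $|v_e|\ge X_e^{13/24}|\Delta_e|$. ∎

### A.2 The Sweep with Complex Weights

Let $\delta=(n\ln n)^{-1/3}<1$ and $\omega_e(s)=(w_es)^{\mathrm i\theta}$. For each fixed $s$, the function $h$ is harmonic for the weights $w_e\omega_e(s)$. Define
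$$A=\int\sum_{e\in C_s}w_e|\Delta_e|\,ds=\sum_eJ_e|\Delta_e|,\qquad Q=\int\sum_{e\in E}w_e\lambda_e(s)|\Delta_e|^2\,ds\ge\frac12\sum_eJ_e|\Delta_e|^2.$$
Let $A'$ and $Q'$ be the same two integrals with each term multiplied by $|\omega_e(s)-1|$.

**Step 1: the phases are small.** We claim that, for an absolute constant $C$,
$$A'\le C|\theta|\ln n\,(A+1),\qquad Q'\le C|\theta|\ln n\,(Q+1).$$
Use $|\omega_e(s)-1|\le|\theta|\,|\ln(w_es)|$, and split the pairs $(e,s)$ into three groups.

- Pairs with $n^{-2}\le w_es\le n^{240}$ contribute at most $240|\theta|\ln n$ times $A$ and $Q$, respectively.
- Pairs with $w_es<n^{-2}$ contribute at most $4m|\theta|\int_0^{n^{-2}}|\ln x|\,dx=O(|\theta|\ln n)$ to either integral.
- A pair with $w_es>n^{240}$ contributes only if $s<g_{e^+}$, and then $n^{240}<w_es<X_e$. For a fixed edge, such pairs contribute at most $|\theta||\Delta_e|\ln X_e$ to $A'$ and at most $|\theta|X_e|\Delta_e|^2\ln X_e$ to $Q'$. By Lemma A.1, both are $O(|\theta|n^8X_e^{-1/12}\ln X_e)$. This is $O(|\theta|n^{-2})$, since $\ln X_e\le24X_e^{1/24}$. The sum over all edges is $O(|\theta|)$.

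This proves the claim. Choose $c_0$ so small that Lemma A.1 applies and $C|\theta|\ln n\le\delta/100$. Then
$$A'\le\frac{\delta}{100}(A+1),\qquad Q'\le\frac\delta{100}(Q+1). \tag{8}$$

**Step 2: a potential inequality.** Take
$$\Psi(x)=\tfrac12|x|^2+\sqrt{\delta^2+|x|^2}.$$
The Hessian of the second term has eigenvalues $(\delta^2+|x|^2)^{-1/2}$ and $\delta^2(\delta^2+|x|^2)^{-3/2}$. So for $|x|\le2$,
$$0\le\Psi\le5,\qquad|\nabla\Psi|\le3,\qquad I\preceq\nabla^2\Psi\preceq\tfrac2\delta I.$$
For $|x|\le2\delta$ we also have $\nabla^2\Psi\succeq\frac1{12\delta}I$. Since $\mu_s$ is a probability measure on the closed unit disc, the three displayed bounds hold for $\Phi_s$ on that disc. Define
$$D=\int\sum_{e\in E}w_e\int_0^{\lambda_e(s)}\big\langle\nabla^2\Phi_s(h_{e^+}+t\Delta_e)\,\Delta_e,\ \Delta_e\big\rangle\,dt\,ds.$$
Then $Q\le D<\infty$.

Apply (4) with $\psi=\nabla\Phi_s$ and $\tilde w_e=w_e\omega_e(s)$, and integrate over $s$. If every $\omega_e(s)$ were replaced by $1$, the left side would be $\Gamma(0)-\Gamma(g_u)\le3$ by (3), and the right side would be $D$. This replacement changes the left side by at most $3A'$ and the right side by at most $\frac2\delta Q'$. Therefore
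$$D\le3+3A'+\tfrac2\delta Q'. \tag{9}$$

**Step 3: $D$ controls $A$.** Edges with $|\Delta_e|>\delta$ contribute at most $\delta^{-1}\sum_eJ_e|\Delta_e|^2\le2D/\delta$ to $A$.

Call an edge *short* if $|\Delta_e|\le\delta$ and $J_e>0$. For each node $v$, list the short edges with $e^+=v$ in nondecreasing order of $g_{e^-}$. Let $S_e$ be the total current on $e$ and the edges before it in its list.

Whenever $e\in C_s$, all of these edges lie in $C_s$, and their atoms lie within $\delta$ of $h_v$. Thus $S_e\le1$, and $\mu_s$ has mass at least $S_e$ within $2\delta$ of every point $h_v+t\Delta_e$ with $t\in[0,1]$. At these points,
$$\nabla^2\Phi_s\succeq\max\Big\{1,\frac{S_e}{12\delta}\Big\}I\succeq\frac{S_e+\delta}{13\delta}I.$$
By (2), it follows that
$$\sum_{e\text{ short}}J_e(S_e+\delta)|\Delta_e|^2\le26\,\delta D.$$
Within each list,
$$\sum_e\frac{J_e}{S_e+\delta}\le\int_0^1\frac{dx}{x+\delta}\le2\ln n.$$
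There are at most $n$ lists, and $n\ln n=\delta^{-3}$. By Cauchy–Schwarz,
$$\sum_{e\text{ short}}J_e|\Delta_e|\le\sqrt{26\,\delta D\cdot2\delta^{-3}}\le\frac{D+13}\delta.$$
Altogether,
$$A\le\frac{3D+13}{\delta}. \tag{10}$$

**Step 4: closing the estimates.** By (8), (10) and $Q\le D$,
$$A'\le\frac{3D+14}{100},\qquad\frac2\delta Q'\le\frac{2D+2}{100}.$$
Then (9) gives $D\le3+(11D+44)/100$. Hence $D\le4$ and $A'\le0.26$.

Taking $\psi$ constant in (4) shows that $\sum_{e\in C_s}w_e\omega_e(s)\Delta_e=0$ at every level. By (1) and (2),
$$|\bar h_u-h_u|=\left|\int\sum_{e\in C_s}w_e\big(1-\omega_e(s)\big)\Delta_e\,ds\right|\le A'<\frac12.$$
This is (7), and the theorem follows. ∎

## B Proof of Theorem 4.3

### B.1 Realizing a Graph by Binary Vectors

Put $x=e^{-2/\sigma^2}$. Let $H$ be a graph of maximum degree at most $4$, with integer exponents $0\le a_e<a$ on its edges. We realize $H$ with weights proportional to $x^{a_e}$.

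For each edge $e$, create $a-a_e$ coordinates that equal $1$ exactly at its two endpoints. Pad each node with private coordinates until it has $4a$ ones. Adjacent nodes are then at squared distance $6a+2a_e\le8a-2$, and nonadjacent nodes are at squared distance $8a$.

Add five labeled points that share $4a-2$ new coordinates and have one private coordinate each. They are at squared distance $2$ from one another and $8a-1$ from all other points. The four nearest neighbors of an added point are the other added points. The four nearest neighbors of a node of $H$ are its neighbors in $H$, completed by added points.

So the mutual 4-nearest-neighbor graph is $H$ together with a separate labeled clique. The weights on $H$ are $x^{3a}x^{a_e}$, and the common factor does not affect the soft labels.

### B.2 Simulating a Branching Program

Consider states arranged in layers $0,\dots,\ell$, with a start state in layer $0$. Some states, including all those in layer $\ell$, are terminal and labeled $0$ or $1$. Every other state is unlabeled and has two distinct successors in the next layer, indexed by $b\in\{0,1\}$. Each state has at most two predecessors.

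Let $\nu=\lceil2\ln(200\ell)\rceil$. Join a state in layer $j$ to its $b$-successor by an edge with exponent $\nu(\ell-j)+b$. Attach to the start state a path, called the *tail*, whose edges all have exponent $\nu(\ell+1)$. The resulting graph has maximum degree at most $4$.

Let $F(\sigma)$ be the soft label of the start state. It is the probability that the weighted random walk from that state first reaches $L$ at a label $1$. At a nonterminal state, the walk fails to move to a successor with probability at most $2x^\nu$. Given that it does move to a successor, it takes the $1$-successor with probability $p=x/(1+x)$.

For $\sigma\in[1,2]$ we have $x\le e^{-1/2}$, and so $2\ell x^\nu\le0.01$. Hence $F(\sigma)$ is within $0.01$ of the probability that the program ends at a label $1$ when it reads independent coins of bias $p$. As $\sigma$ runs over $[1,2]$, the bias $p$ increases and covers $[\frac18,\frac38]$.

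Let $q=10\lfloor n^{1/3}/30\rfloor$ and $\ell=q^2/100$. Both programs below have at most $q^3\le n/27$ states. We choose the length of the tail so that there are $n$ points in all. For large $n$, the tail has $t\ge0.9n$ unlabeled nodes. Let $Z$ be the number of heads in $\ell$ tosses, so that $\operatorname{Var}Z\le\ell/4=q^2/400$.

### B.3 The Two Instances

**Part (a).** The states are the pairs $(j,z)$ with $0\le j\le\ell$ and $z\in\mathbb Z/q\mathbb Z$. The start is $(0,0)$, and the $b$-successor of $(j,z)$ is $(j+1,z+b)$. Only the last layer is terminal. The state $(\ell,z)$ has label $1$ exactly when $z$ is at distance less than $q/4$ from a multiple of $q$. The tail ends at a node labeled $0$.

By Chebyshev's inequality, $\Pr[|Z-\ell p|\ge q/4]\le0.04$. So $F\ge0.95$ when $\ell p\in q\mathbb Z$, and $F\le0.05$ when $\ell p\in q/2+q\mathbb Z$. These values of $p$ alternate with spacing $50/q$. Thus $F$ swings $\Omega(n^{1/3})$ times between the two bounds.

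The soft labels on the tail are $\frac{j}{t+1}F$ for $j=1,\dots,t$. At least $n/10$ of them have $\frac j{t+1}\ge0.85$. Each of these passes between values below $0.2$ and above $0.8$ in every swing. This proves the first two assertions.

Now fix $\alpha\in[\frac14,\frac34]$. By analyticity, every prediction is a step function of $\sigma$ with finitely many steps. In every swing, each of the tail nodes above has a bandwidth at which its left and right limiting predictions differ. These bandwidths are distinct, since $F=\alpha(t+1)/j$ at such a bandwidth for node $j$. There are $\Omega(n^{4/3})$ of them.

Choose $\tau$ uniformly at random. At each such bandwidth, the jump of $|U|\,l$ is a nonempty sum of independent random signs, so it is nonzero with probability at least $1/2$. Averaging over $\alpha$ and $\tau$ shows that some fixed $\tau$ has the required property.

**Part (b).** Let $c$ be small. Then the given bandwidths leave some $p_0\in[\frac18,\frac38]$ at distance at least $200/q$ from all of their biases.

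The states are the integer pairs $(j,z)$ with $0\le j\le\ell$ and $|z-jp_0|<q+1$. The start and the successors are as before, without reduction modulo $q$. States with $|z-jp_0|\ge q$ are terminal with label $0$. The remaining states of layer $\ell$ have label $1$. The tail has no labeled node, so all its soft labels equal $F$. Let $\tau\equiv1$.

At $p=p_0$, Kolmogorov's maximal inequality shows that the program ends at a label $0$ with probability at most $1/400$. If $|p-p_0|\ge200/q=2q/\ell$, then ending at a label $1$ requires $|Z-\ell p|>q$, which has probability at most $1/400$. So the whole tail is classified correctly at $p_0$, and incorrectly at each of the given bandwidths. ∎

**Remark 3.** In the instance of part (a), fix a bandwidth with $\ell p\in q\mathbb Z$. Multiply the weights of all edges to $1$-successors by the factor $1+O(1/q)$ that increases $\ell p$ by $q/2$. By the same estimates, $F$ falls by more than $0.8$. The change in $\ln w$ has $\ell_s$-norm $O(q^{3/s-1})$, which tends to zero for $s>3$. Hence the exponents $3$ and $3/2$ in Theorem 3.2 are optimal.

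## C Proof of Lemma 5.1

We use the following result of Spielman and Teng (2014). Given a nonsingular symmetric diagonally dominant matrix $\mathcal A$ of order at most $n$, with positive diagonal and $m'$ nonzero entries, one can solve $\mathcal Az=b$ to relative error $\eta$ in the $\mathcal A$-norm in expected time $m'\log^{O(1)}n\,\log(1/\eta)$. We reduce to systems whose weights have polynomial ratio, where this norm controls every entry.

Discard the edges inside $L$, and set $P=2n^4/\epsilon$. The *bottleneck* $\beta_v$ of $v\in U$ is the maximum, over paths from $v$ to $L$, of the smallest weight on the path. Put $\beta_v=\infty$ on $L$, and $\beta_e=\min(\beta_v,\beta_{v'})$ for $e=vv'$. All bottlenecks can be computed in time $O(m\log n)$. If $w_e>\beta_e$, then the two endpoints of $e$ have the same bottleneck.

**Capping large weights.** Suppose $w_e>P\beta_e$. Let $Y$ be the node set of the component containing $e$ in the subgraph of edges heavier than $\beta_e$. The set $Y$ has no labeled node, and every edge leaving it has weight at most $\beta_e$. Sum the harmonic equations over those nodes of $Y$ where $f$ is at least its larger value on $e$. Since $0\le f\le1$, this gives $w_e|\Delta_ef|\le m\beta_e$. By (1),
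$$\left|\frac{\partial f_u}{\partial\ln w_e}\right|\le\frac{m\beta_e}{w_e}.$$
Lowering $w_e$ to $P\beta_e$ changes no bottleneck. Integrating the bound shows that it moves every soft label by at most $m/P$. Do this for all such edges, at a total cost of at most $m^2/P$. From now on $w_e\le P\beta_e$ for every edge, and $f$ denotes the soft labels for the capped weights.

**Solving scale by scale.** Let
$$V_j=\{v\in U:P^{-j-1}<\beta_v\le P^{-j}\}.$$
Process the nonempty sets $V_j$ in increasing order of $j$. At step $j$, let $S=V_j\cup V_{j+1}$, and let $E_j$ consist of the edges that meet $S$ and have weight greater than $P^{-j-2}$.

An edge from $S$ to $V_{j'}$ with $j'\ge j+2$ has endpoints with different bottlenecks, so its weight is at most $P^{-j-2}$. Hence every endpoint of $E_j$ outside $S$ is either labeled or already processed. Solve the harmonic equations on $S$ using only the edges $E_j$, with those known values as boundary values. Keep the result on $V_j$, clipped to $[0,1]$.

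The weights in $E_j$ lie in $(P^{-j-2},P^{1-j}]$. Each node of $S$ reaches the boundary within $E_j$, along its bottleneck path. After scaling, the eigenvalues of the system therefore lie in $[n^{-2},2nP^3]$. So entrywise error $1/P$ is achieved in expected time $|E_j|\log^{O(1)}(n/\epsilon)$. Each edge belongs to at most four of the sets $E_j$, which gives the claimed running time.

**Error.** The function $f$ satisfies the equations of step $j$ up to residuals caused by the omitted edges. Their total absolute value is at most $2mP^{-j-2}$. For $u\in V_j$, the Green function of this system is at most $n/\beta_u\le nP^{j+1}$. So the residuals affect the value at $u$ by at most $2mn/P$.

By the maximum principle, errors in the boundary values are not amplified. Each step therefore adds at most $(2mn+1)/P$ to the largest error, and there are at most $n$ steps. The total error, including capping, is at most
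$$\frac{m^2+n(2mn+1)}P\le\frac{2n^4}P=\epsilon.\qquad∎$$
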